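# Active Structure Learning of Causal DAGs without the Essential Graph, via Skeletons and Descendant Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive guarantees for adaptive intervention design assume that the essential graph is known, so that every unshielded triple has been classified as a collider or a non-collider. We remove this assumption for causally sufficient systems with noiseless single-node interventions. The learner is given the true skeleton, which need not be chordal, and correct *hereditary* constraints on parent sets, such as an arbitrary subset of the collider and non-collider labels. Let $m$ be the least number of nodes whose incident edge directions, together with the constraints, determine the true DAG.

We give a deterministic polynomial-time policy that is correct whenever each intervention reveals the directions of its incident edges. If each intervention also reveals the descendants of its target, the policy uses at most $(28\log_2 n+38)\,m$ interventions on $n$ variables. Every policy with the same correctness guarantee needs at least $m$. As a consequence, given descendant sets, one suitably placed label per edge retains the $O(\log n)$ guarantee known for the full essential graph. The logarithmic factor is necessary. The ratio becomes polynomial if descendants are not reported, if the constraints are not hereditary, or if the benchmark may rely on descendant sets.

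## 1 Introduction

Observational data generally determines a causal directed acyclic graph (DAG) only up to Markov equivalence. The remaining edge directions must be found by experiments, and intervention design asks how to find them with as few experiments as possible.

Squires et al. (2020) proposed to judge a policy on each DAG $D$ separately. They compared it with $m(D)$, the number of single-node interventions needed by someone who guesses $D$ and only has to verify the guess. Using directed clique trees, they proved that large cliques of the essential graph force $m(D)$ to be large, and obtained a logarithmic competitive ratio for a class of chordal graphs. Choo et al. (2022) then characterized $m(D)$ and obtained an $O(\log n)$ ratio for all essential graphs.

Both results need the whole essential graph. Its orientations come from conditional independence tests on unshielded triples, and these tests can be inconclusive. The conservative PC algorithm, for example, returns a skeleton in which some triples are colliders, some are non-colliders, and the rest are left undecided (Ramsey et al., 2006). Such an output is not a Markov equivalence class. Its unoriented part need not be chordal, so the clique trees and clique separators behind the known policies may not exist.

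In this work we show that the competitive guarantee does not depend on that structure. We allow any skeleton and any constraints under which a subset of an allowed parent set is again allowed. In place of the missing orientations we use the set of variables that respond to each intervention. This set is determined by the incident edge directions when the essential graph is known, but in general it carries more information. We use it only to guide the search. The final answer is certified from incident edge directions.

**Instance-wise lower bound.** Call an edge *reversible* if reversing it alone violates neither acyclicity nor the constraints. A set of interventions verifies the DAG exactly when it touches every reversible edge (Theorem 1). The vertex cover number of these edges is therefore a lower bound for every policy whose correctness rests on incident edge directions alone.

**Intervention policy.** Our main result is a polynomial-time policy that comes within a factor $O(\log n)$ of this bound on every instance, provided that interventions reveal descendant sets (Theorem 2). It performs binary search in a guessed orientation and revises the guess as responses arrive. An undecided triple increases the bound only if it leaves an edge with no other protection against reversal (Corollary 1).

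Finally, we show that the logarithmic factor cannot be removed, and that three natural strengthenings of the theorem fail by a polynomial factor (Theorem 3).

## 2 Preliminaries

Let $G$ be an undirected graph on a set $V$ of $n$ vertices, and let $N(v)$ be the set of neighbors of $v$. The unknown causal DAG $D$ has skeleton $G$. We write $\mathrm{pa}_D$, $\mathrm{ch}_D$, $\mathrm{an}_D$ and $\mathrm{de}_D$ for parents, children, ancestors and descendants. Every vertex is its own ancestor and descendant. A set is *closed* in a DAG if no edge leaves it. An edge $u\to v$ has *tail* $u$ and *head* $v$. It belongs to the *transitive reduction* if there is no other directed path from $u$ to $v$. It is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Logarithms are base 2 unless indicated.

**Hereditary constraints.** What is known before the experiments is described as follows.

**Definition 1.** *Hereditary constraints* $\mathcal F$ assign to each vertex $v$ a family $\mathcal F_v$ of subsets of $N(v)$ that is closed under taking subsets. An orientation $H$ of $G$ is *admissible* if it is acyclic and $\mathrm{pa}_H(v)\in\mathcal F_v$ for all $v$.

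We assume that $D$ is admissible. Running times count a membership test for $\mathcal F_v$ as one step. Any combination of the following constraints is hereditary.

- A known edge $u\to v$ says that $v\notin\mathrm{pa}(u)$.
- A *collider label* on an unshielded triple $(a,b,c)$, that is, a path with $a$ and $c$ non-adjacent, gives the known edges $a\to b$ and $c\to b$.
- A *non-collider label* on $(a,b,c)$ says that $\{a,c\}\not\subseteq\mathrm{pa}(b)$.
- An in-degree bound says that $|\mathrm{pa}(v)|\le d_v$.
- A clause "$v$ has a child in $S$", with $S\subseteq N(v)$, says that $S\not\subseteq\mathrm{pa}(v)$.

If all unshielded triples are labeled and nothing else is imposed, the admissible DAGs form the Markov equivalence class of $D$ (Verma and Pearl, 1990).

**Interventions.** An intervention on $v$ returns a *report* $R(v)$, consisting of $v$ and the variables seen to respond. The report is *locally correct* if $R(v)\cap N(v)=\mathrm{ch}_D(v)$. In that case it gives the directions of all edges at $v$. It is *exact* if $R(v)=\mathrm{de}_D(v)$. Exact reports are locally correct.

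An intervention never changes the marginal distribution of a non-descendant. Noiseless tests of marginals thus give locally correct reports if every child responds, and exact reports if every descendant responds (Tian and Pearl, 2001).

**Intervention policies.** A policy chooses targets adaptively and then outputs a DAG. It is *correct* if it outputs $D$ whenever all reports are exact. It is *sound* if it outputs $D$ whenever all reports are locally correct. A sound policy cannot be misled by effects that cancel or fade along long paths. Randomized policies must meet these requirements with probability one.

**Definition 2.** A set $S\subseteq V$ is a *verifying intervention set* (VIS) for $D$ if no other admissible DAG agrees with $D$ on all edges incident to $S$. The minimum size of a VIS is $m_{\mathcal F}(D)$.

When $\mathcal F$ describes the Markov equivalence class, this is the definition of Squires et al. (2020), and we write $m(D)$.

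## 3 Instance-wise lower bound on the number of single-node interventions

This section identifies the edges that every VIS must touch. All proofs are in the Appendix.

We first need a way to construct admissible DAGs. Call a sequence $v_1,\dots,v_s$ of distinct vertices *removable* if $N(v_i)\setminus\{v_1,\dots,v_{i-1}\}\in\mathcal F_{v_i}$ for every $i$. The next lemma is the sink elimination argument of Dor and Tarsi (1992), stated for hereditary constraints.

**Lemma 1.** Every removable sequence extends greedily to a removable ordering of $V$. Directing each edge toward the endpoint listed first gives an admissible DAG.

**Definition 3.** An edge of an admissible DAG is *reversible* if reversing it gives an admissible DAG.

The head of a reversed edge only loses a parent. Hence $u\to v$ is reversible if and only if

$$u\to v\ \text{ is in the transitive reduction}\quad\text{and}\quad \mathrm{pa}(u)\cup\{v\}\in\mathcal F_u. \tag{1}$$

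Chickering (1995) showed that two distinct Markov equivalent DAGs disagree on a covered edge. We need a version for hereditary constraints that also says where the edge lies.

**Lemma 2.** Let $D$ and $H$ be admissible, and let $X$ be closed in $H$. Suppose that $y\notin X$ has a $D$-ancestor in $X$. Then $D$ has a reversible edge $t\to z$ with $t\in X$ and $z\in\mathrm{an}_D(y)$, and $H$ contains $z\to t$. In particular, if $D\ne H$, then they disagree on a reversible edge of $D$.

**Theorem 1.** Under hereditary constraints, $S$ is a VIS for $D$ if and only if it is a vertex cover of the reversible edges of $D$. Every sound policy uses at least $m_{\mathcal F}(D)$ interventions on $D$, even when all its reports are exact.

For essential graphs this recovers the covered-edge characterization of Choo et al. (2022). Their policy, like that of Squires et al., intervenes on whole cliques and charges the cost to the clique lower bound. No such bound holds here. If $G$ is complete and the order of all but one vertex is known, then every vertex has an unoriented edge, yet $m_{\mathcal F}(D)=1$. We will charge interventions directly to reversible edges.

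## 4 An intervention policy based on guessed orientations

We first describe the policy for exact reports, and make it sound at the end. It works on parts of the graph that can be oriented independently, much as chain components can be.

**Definition 4.** A set $W\subseteq V$ is a *window* if every directed path of $D$ between two vertices of $W$ stays in $W$, and the policy knows the direction of every edge with exactly one endpoint in $W$. An orientation $H$ of $G[W]$ is *admissible on $W$* if it is acyclic and

$$\mathrm{pa}_H(v)\cup(\mathrm{pa}_D(v)\setminus W)\in\mathcal F_v\qquad\text{for all }v\in W.$$

The window is *open* if it has more than one admissible orientation.

These are hereditary constraints on $G[W]$, and $D[W]$ satisfies them. So Lemmas 1 and 2 apply inside any window. By (1), an edge inside $W$ is reversible in $D[W]$ if and only if it is reversible in $D$. By Lemma 2, if $W$ is open then every admissible orientation on it has a reversible edge, and otherwise none does. Openness can thus be tested in polynomial time.

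The set $V$ is a window. After an intervention on $x\in W$, so are

$$W_x^-=W\setminus\mathrm{de}_D(x),\qquad W_x^+=(W\cap\mathrm{de}_D(x))\setminus\{x\}.$$

Indeed, each is the intersection of $W$ with a closed set or with the complement of one. All edges between $W_x^-$, $\{x\}$ and $W_x^+$ point forward in this order.

The policy repeatedly splits an open window at a vertex of the following kind.

**Definition 5.** A vertex $x$ of a window $B$ is *decisive* if one of the following holds:

- (D1) $x$ is the tail of a reversible edge of $D$ inside $B$;
- (D2) $D$ has a reversible edge inside $B$ with head in $\mathrm{an}_D(x)$, and one inside $B$ with tail in $\mathrm{de}_D(x)$.

**Lemma 3.** Start from the window $V$, and repeatedly replace a window $B$ by $B_x^-$ and $B_x^+$, where $x$ is decisive for $B$. At most $4\,m_{\mathcal F}(D)$ replacements can occur.

It remains to find a decisive vertex quickly. We maintain a window $W$ and a *guess* $H$ that is admissible on $W$. For $v\in W$, write

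$$H(v)=\mathrm{de}_H(v),\qquad D_W(v)=\mathrm{de}_D(v)\cap W$$

for its predicted and true descendants. A vertex $c$ is a *witness* if $D_W(c)\not\subseteq H(c)$. By Lemma 2, $H(c)$ then contains the tail of a reversible edge.

Missing descendants also lead to a witness. Suppose that an intervention on $x$ shows $H(x)\not\subseteq D_W(x)$. Follow an $H$-path from $x$ until it first leaves $D_W(x)$, say along $p\to c$, and define $\mathrm{Exit}(x)=c$. The true direction of this edge is $c\to p$, and $p\notin H(c)$. So $\mathrm{Exit}(x)$ is a witness in $H(x)\setminus\{x\}$.

**Algorithm 1: Probe$(W,H)$**, for an open window $W$.

1. Choose a reversible edge $u\to v$ of $H$. Intervene on $u$ and $v$.
2. If $H(x)\not\subseteq D_W(x)$ for some $x\in\{u,v\}$, return $\mathrm{Exit}(x)$.
3. Otherwise, if $H(x)\subsetneq D_W(x)$ for some $x\in\{u,v\}$, return $x$.
4. Otherwise, stop the calling Algorithm 2 with output $u$.

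**Algorithm 2: FindDecisive$(B)$**, for an open window $B$.

Set $W\gets B$ and $T\gets\emptyset$. Choose $H$ admissible on $W$, and set $c\gets\mathrm{Probe}(W,H)$. Then repeat:

1. Let $K=H(c)$. Let $C=K\setminus T$ if this set is nonempty, and $C=K$ otherwise.
2. In a topological order of $H$, let $x$ be the last vertex of $K$ with $|H(x)\cap C|>|C|/2$.
3. Intervene on $x$. Let $X=H(x)$ and $Y=D_W(x)$.
4. Proceed according to the outcome.
   - **(a)** If $X\not\subseteq Y$, set $c\gets\mathrm{Exit}(x)$.
   - **(b)** If $X=Y$, delete $X$ from $W$ and from $H$.
   - **(c)** If $X\subsetneq Y$, stop with output $x$ if $x\in T$ or if $Y\setminus\{x\}$ is not open. Otherwise, set $T\gets T\cup(Y\setminus X)$ and $W\gets Y\setminus\{x\}$. Replace $H$ by an admissible orientation on the new $W$ in which the vertices of $X\setminus\{x\}$ keep their children. Set $c\gets\mathrm{Probe}(W,H)$.

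Outcomes (a) and (b) halve the set of candidates, as in binary search on a tree. The obstacle is outcome (c). The vertex $x$ has all its predicted descendants and some others, and the report does not show which branch below $x$ is responsible. The next witness may also lead outside the current candidates.

The set $T$ handles this. Every unpredicted descendant of $x$ lies downstream of a reversible edge, and we mark it. The search first exhausts the unmarked candidates. If outcome (c) ever occurs at a marked vertex, that vertex has reversible edges on both sides and is decisive.

**Lemma 4.** Let $L=\lfloor\log n\rfloor+1$. With exact reports, Algorithm 2 outputs a decisive vertex of $B$ on which it has intervened. It takes at most $3L$ iterations and $7L+2$ interventions.

**Algorithm 3: The policy.**

1. Start with the single window $V$. While some window $B$ is open, compute $x=\mathrm{FindDecisive}(B)$ and replace $B$ by $B_x^-$ and $B_x^+$.
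2. Form $\widehat D$ from the directions revealed by these splits and the unique admissible orientation on each remaining window. Check that $\widehat D$ is admissible.
3. Intervene on the endpoints of a maximal matching of the reversible edges of $\widehat D$. If their incident edges agree with $\widehat D$, output $\widehat D$.

If a check fails, an instruction cannot be executed, or a call to Algorithm 2 exceeds $3L$ iterations, intervene on every vertex and output the resulting orientation.

**Theorem 2.** For every skeleton and all hereditary constraints satisfied by $D$, Algorithm 3 is deterministic, sound, and runs in polynomial time. If the reports are exact, it uses at most

$$(28\log n+38)\,m_{\mathcal F}(D)$$

single-node interventions.

We now specialize to a set $\mathcal L$ of correct triple labels. Say that $\mathcal L$ *protects* an edge $u\to v$ of $D$ if it contains a collider label $(u,v,w)$, or a non-collider label $(w,u,v)$ with $w\to u$ in $D$. Consider the edges of the transitive reduction that are neither covered nor protected, and let $\tau_{\mathcal L}(D)$ be their vertex cover number.

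**Corollary 1.** Given the skeleton, correct labels $\mathcal L$ and exact reports, Algorithm 3 uses at most

$$(28\log n+38)\,\bigl(m(D)+\tau_{\mathcal L}(D)\bigr)$$

interventions. Every correct policy uses at least $m(D)$ on $D$, even if it is given the essential graph. For every $D$, there is a set $\mathcal L$ with $\tau_{\mathcal L}(D)=0$ that has at most one label per edge of the transitive reduction.

When $\tau_{\mathcal L}(D)=O(m(D))$, the policy is therefore $O(\log n)$-competitive even against a verifier that knows the essential graph and trusts every report.

For example, let $D$ have edges $i\to i+1$ and $i\to i+2$ on $\{1,\dots,n\}$, and label only the triples $(i-2,i,i+1)$. Then $m(D)=1$ and $\tau_{\mathcal L}(D)=0$, so the policy uses $O(\log n)$ interventions. Intervening at the center of every undecided triple would take $n-O(1)$.

**Remark on essential graphs.** A vertex $w\notin\mathrm{pa}(v)\cup\{v\}$ is a descendant of $v$ exactly when it is d-connected to $v$ given $\mathrm{pa}(v)$. If the essential graph is known, exact reports can thus be computed from incident edge directions. Theorem 2 then needs no extra information, and contains the single-node $O(\log n)$ bound of Choo et al. (2022) as a special case.

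## 5 Limits of the guarantee

The following bounds hold for all correct policies, including randomized ones. In each part, the stated expected number of interventions is needed on at least one DAG of the family. Definition 2 is used unchanged in part (iv).

**Theorem 3.**

**(i) The logarithm is necessary.** For $1\le m\le n/2$, there is an essential graph whose DAGs all have $m(D)=m$, and which requires $m\log_3\lfloor n/m\rfloor$ interventions with exact reports.

**(ii) Incident edges alone do not suffice.** For $n=2k$ with $k\ge3$, there are a skeleton, collider labels, and $k$ admissible DAGs with $m_{\mathcal F}(D)=1$, on which a policy that sees only incident edge directions requires $n/4$ interventions.

**(iii) The benchmark cannot rely on descendant sets.** For $n=k(k+1)/2$ with $k\ge3$, there are a skeleton, non-collider labels, and $k$ admissible DAGs, each distinguished from all other admissible DAGs by a single exact report, that require $\sqrt n/4$ interventions with exact reports.

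**(iv) Heredity is necessary.** For the same $n$, there are non-hereditary families $\mathcal F_v$ and $k$ admissible DAGs with $m_{\mathcal F}(D)=1$ that require $\sqrt n/4$ interventions with exact reports.

Part (i) is the standard counting bound for paths. The other parts describe what changes once the essential graph is unavailable. In particular, part (ii) shows that no policy reading only incident edge directions can achieve Theorem 2.

## 6 Related Work

**Policies for a known essential graph.** Greenewald et al. (2019) introduced the Central Node algorithm for trees. Squires et al. (2020) extended its idea to clique trees and introduced the benchmark used here. Porwal et al. (2022) sharpened their lower bound. The closest result to ours is that of Choo et al. (2022), whose policy uses clique separators of chordal chain components. Later work studies subsets of edges (Choo and Shiragur, 2023) and untrusted advice (Choo et al., 2023), again starting from the essential graph. The advice setting also begins by testing a candidate DAG. Our choice of $x$ is related to central nodes and to the Meek separators of Shiragur et al. (2023), but it is made in a guess that may have the wrong v-structures.

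**Incomplete observational information.** Ramsey et al. (2006) introduced patterns with undecided triples. Shiragur et al. (2024) study what polynomially many conditional independence tests can recover. Tian and Pearl (2001) and Mazaheri et al. (2026) use changes in marginals to infer causal structure. Fang et al. (2022) express direct, ancestral and non-ancestral knowledge about an essential graph by clauses of the form listed in Section 2. We know of no earlier competitive guarantee for an arbitrary partially labeled skeleton.

**Combinatorial search.** Removable sequences form an antimatroid. Berendsohn (2025) gives optimal comparison sorting under antimatroid restrictions, measured against the logarithm of the number of allowed orders. Aigner et al. (1995) study finding an acyclic orientation by edge queries. Both use different queries and worst-case benchmarks.

## 7 Discussion

We have shown that learning a causal DAG costs at most a logarithmic factor more than verifying it from incident edges, for any known skeleton and correct hereditary constraints, when interventions reveal descendant sets. Neither the essential graph nor chordality is needed. An experimenter can discard doubtful triple labels, and the bound grows only through the edges that thereby become reversible.

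The skeleton and the retained constraints must be correct, and we do not treat latent variables or finite samples. The results are theoretical, and the constants have not been optimized. If some long-range reports are wrong, the policy still returns the true DAG but may intervene on every node. It remains open whether $\kappa$ inexact reports can be tolerated at a cost of $O((m_{\mathcal F}(D)+\kappa)\log n)$.

# Appendix

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $U\ne\emptyset$ be the set of vertices not yet listed. A sink $v$ of $D[U]$ satisfies $N(v)\cap U\subseteq\mathrm{pa}_D(v)$, so $N(v)\cap U\in\mathcal F_v$ by heredity. Some vertex can therefore be appended, and membership tests find one. The final orientation is acyclic, and the parent set of $v_i$ is $N(v_i)\setminus\{v_1,\dots,v_{i-1}\}\in\mathcal F_{v_i}$. ∎

**Proof of Lemma 2.** Let $A=\mathrm{an}_D(y)$, and let $t$ be the last vertex of $X\cap A$ in a topological order of $H$. Every $H$-child of $t$ lies in $X$ and comes after $t$, so it is not in $A$. Hence

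$$N(t)\cap A\subseteq\mathrm{pa}_H(t).$$

Since $t\ne y$, it has a $D$-child in $A$. Let $z$ be the first such child in a topological order of $D$. Another directed path from $t$ to $z$ would begin with an earlier child in $A$. So $t\to z$ is in the transitive reduction. Moreover,

$$\mathrm{pa}_D(t)\cup\{z\}\subseteq N(t)\cap A\subseteq\mathrm{pa}_H(t)\in\mathcal F_t.$$

By heredity and (1), the edge $t\to z$ is reversible in $D$. The same inclusion shows that $H$ contains $z\to t$.

For the last claim, take an edge directed $x\to y$ in $D$ and $y\to x$ in $H$, and apply the first claim to $X=\mathrm{de}_H(x)$. ∎

## B Proof of Theorem 1

If $S$ misses both endpoints of a reversible edge, reversing that edge gives another admissible DAG that agrees with $D$ at $S$. Conversely, by Lemma 2, any other admissible DAG disagrees with $D$ on a reversible edge. So a vertex cover of the reversible edges is a VIS.

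Now run a sound policy on $D$ with exact reports, fixing its random choices. Suppose that its set of targets $S$ is not a VIS. Then another admissible DAG $D'$ agrees with $D$ at $S$, and the reports received are also locally correct for $D'$. Soundness would require the output to equal both $D$ and $D'$. ∎

## C Proof of Lemma 3

Let $\rho(B)$ be the maximum size of a set of reversible edges of $D$ inside $B$ with pairwise distinct tails and pairwise distinct heads. A vertex lies on at most two edges of such a set. By Theorem 1, $\rho(V)\le2m_{\mathcal F}(D)$. Define

$$\varphi(B)=\max\{2\rho(B)-1,\,0\}.$$

It suffices to show that $\varphi(B_x^-)+\varphi(B_x^+)<\varphi(B)$ for decisive $x$. The sum of $\varphi$ over the current windows is then a nonnegative integer that starts at no more than $4m_{\mathcal F}(D)$ and decreases at every replacement.

Write $\rho^\pm=\rho(B_x^\pm)$. Since the two windows are disjoint, $\rho(B)\ge\rho^-+\rho^+$.

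**Case (D1).** Let $x\to z$ be reversible and inside $B$. Then $z\in B_x^+$. It has no parent in $B_x^+$, since this would give another directed path from $x$ to $z$. So $x\to z$ can be added to the union of optimal edge sets for $B_x^-$ and $B_x^+$. Thus $\rho(B)\ge\rho^-+\rho^++1$, and

$$\varphi(B)\ge2\rho^-+2\rho^++1>\varphi(B_x^-)+\varphi(B_x^+).$$

**Case (D2), with (D1) false.** The edge with tail in $\mathrm{de}_D(x)$ lies inside $B_x^+$, so $\rho^+\ge1$. If also $\rho^-\ge1$, then

$$\varphi(B_x^-)+\varphi(B_x^+)=2(\rho^-+\rho^+)-2<\varphi(B).$$

If $\rho^-=0$, consider the edge with head in $\mathrm{an}_D(x)$. It has no endpoint in $B_x^+$, so $\rho(B)\ge\rho^++1$. Hence $\varphi(B)>\varphi(B_x^+)$, while $\varphi(B_x^-)=0$. ∎

## D Proof of Lemma 4

### D.1 The probe

If Algorithm 1 returns in step 2 or 3, it returns a witness. Suppose it reaches step 4, so that $H(u)=D_W(u)$ and $H(v)=D_W(v)$. The parents of a vertex are its neighbors that are not descendants. Hence $u$ and $v$ have the same parents in $H$ as in $D[W]$, and $u\to v$ is an edge of $D$.

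Another directed path from $u$ to $v$ in $D[W]$ would end at a parent of $v$ in $D_W(u)\setminus\{u\}$. That vertex would also be a parent of $v$ in $H(u)\setminus\{u\}$, contradicting reversibility in $H$. The constraint at $u$ in (1) is the same for both orientations. So $u\to v$ is reversible in $D$, and $u$ satisfies (D1).

### D.2 Invariants and output

We claim that at the start of every iteration:

- **(I1)** $W\subseteq B$ is a window, $H$ is admissible on $W$, and $c$ is a witness.
- **(I2)** For each $y\in T$, there is a reversible edge of $D$ inside $B$ with head in $\mathrm{an}_D(y)$.

Both hold initially. The vertex $x$ in step 2 exists because $c$ satisfies the inequality there.

**Outcome (a).** Only $c$ changes, and $\mathrm{Exit}(x)$ is a witness.

**Outcome (b).** The set $X$ is closed in both $H$ and $D[W]$. The new window is $W_x^-$. Each of its vertices keeps its $H$-parents and its $D$-parents outside the window, so the restricted guess is admissible.

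Since $c$ is a witness and $x$ is not, $x\ne c$. As $x\in H(c)$, it follows that $c\notin X$. A vertex of $D_W(c)\setminus K$ is not in $X\subseteq K$, so it remains in the window. Thus $c$ remains a witness, with new predicted descendant set $K\setminus X$.

**Outcome (c).** For any $y\in Y\setminus X$, apply Lemma 2 in $W$ to the $H$-closed set $X$. It gives a reversible edge $t\to z$ of $D$ inside $W$ with

$$t\in X\subseteq\mathrm{de}_D(x),\qquad z\in\mathrm{an}_D(y). \tag{2}$$

This proves (I2) for the newly marked vertices. It also justifies the two stopping rules:

- If $x\in T$, then (I2) and (2) show that $x$ satisfies (D2).
- If $Y\setminus\{x\}$ is not open, it contains no reversible edge of $D$. The edge in (2) lies inside $Y$ and has $z\ne x$. Hence $t=x$, and $x$ satisfies (D1).

Otherwise the new window is $W'=Y\setminus\{x\}=W_x^+$, and we must construct the new guess. List $X\setminus\{x\}$ in reverse topological order of $H$. For $v$ in this list, the neighbors listed before $v$ are exactly its $H$-children. All edges between $W\setminus W'$ and $W'$ point into $W'$ in $D$. Therefore the set that must belong to $\mathcal F_v$ for the list to be removable on $W'$ is

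$$\bigl((N(v)\cap W')\setminus\mathrm{ch}_H(v)\bigr)\cup\bigl(\mathrm{pa}_D(v)\setminus W'\bigr)=\mathrm{pa}_H(v)\cup\bigl(\mathrm{pa}_D(v)\setminus W\bigr).$$

It does belong to $\mathcal F_v$, because $H$ is admissible on $W$. Lemma 1 extends the list to an admissible orientation $H'$ on $W'$. The vertices of $X\setminus\{x\}$ keep their children, so

$$H'(v)=H(v)\qquad\text{for all }v\in X\setminus\{x\}. \tag{3}$$

By Appendix D.1, the following probe either restores (I1) or outputs a decisive vertex.

### D.3 Number of interventions

Primes denote values at the start of the next iteration. By the choice of $x$,

$$|H(v)\cap C|\le|C|/2\qquad\text{for all }v\in X\setminus\{x\}. \tag{4}$$

First suppose that $K\setminus T\ne\emptyset$, so that $C=K\setminus T$.

- After (a), $K'\setminus T'=H(\mathrm{Exit}(x))\cap C$. This has size at most $|C|/2$ by (4).
- After (b), $K'\setminus T'=C\setminus X$. This has size less than $|C|/2$.
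- After a non-stopping (c), $K'\subseteq Y\setminus\{x\}$ and $T'\supseteq Y\setminus X$. Hence
$$K'\setminus T'\subseteq(X\setminus\{x\})\setminus T\subseteq C. \tag{5}$$

In particular, $|K\setminus T|$ never increases.

Suppose that two consecutive iterations both have a non-stopping outcome (c), at $x$ and then at $x'$. Then $x'\in K'\setminus T'$, so $x'\in X\setminus\{x\}$ by (5). Apply (5) to the second iteration and use (3):

$$K''\setminus T''\subseteq H'(x')\setminus T'\subseteq H(x')\cap C.$$

By (4), this set has size at most $|C|/2$.

Thus any two consecutive completed iterations at least halve $|K\setminus T|$. Since $2^L>n$, at most $2L$ iterations begin with $K\setminus T\ne\emptyset$. Each uses at most three interventions.

Once $K\subseteq T$, we have $C=K$ and $x\in T$. Outcome (c) now stops the algorithm. Outcomes (a) and (b) replace $K$ by a subset of at most half its size. Since $K$ always contains $c$, there are at most $L$ such iterations, each using one intervention.

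Including the first probe, the total is at most $2+6L+L$. Every possible output is a vertex on which the algorithm has intervened. ∎

## E Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Each replacement removes a vertex from the windows, so there are at most $n$ calls to Algorithm 2. Each has at most $3L$ iterations. An iteration needs only reachability computations, the test (1), and the greedy construction of Lemma 1. The running time is therefore polynomial.

Suppose that the reports are locally correct. If the policy intervenes on every vertex, it outputs $D$. Otherwise it outputs an admissible $\widehat D$ that agrees with $D$ at the endpoints of a maximal matching of the reversible edges of $\widehat D$. These endpoints form a vertex cover of those edges, hence a VIS for $\widehat D$ by Theorem 1. Since $D$ is admissible, $\widehat D=D$. So the policy is sound.

Now suppose that the reports are exact, and let $m=m_{\mathcal F}(D)$. By Lemmas 3 and 4, step 1 completes after at most $4m$ calls, each using at most $7L+2$ interventions. On every remaining window $W$, the unique admissible orientation is $D[W]$. All other edges were oriented by the splits. So $\widehat D=D$ and no check fails. The matching has at most $m$ edges, and the total number of interventions is at most

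$$4m(7L+2)+2m=(28\lfloor\log n\rfloor+38)\,m.\qquad∎$$

**Proof of Corollary 1.** Under the labels $\mathcal L$, the condition $\mathrm{pa}_D(u)\cup\{v\}\in\mathcal F_u$ fails exactly when $\mathcal L$ protects $u\to v$. By (1), the reversible edges are the unprotected edges of the transitive reduction.

Reversing a single edge gives a Markov equivalent DAG if and only if the edge is covered (Chickering, 1995). So with all labels present, the reversible edges are exactly the covered edges, and their vertex cover number is $m(D)$. It follows that $m_{\mathcal F}(D)\le m(D)+\tau_{\mathcal L}(D)$, and Theorem 2 gives the upper bound. It also follows that every non-covered edge of the transitive reduction is protected by some correct label. Choosing one for each such edge gives $\tau_{\mathcal L}(D)=0$.

For the lower bound, let $D'$ be obtained by reversing a covered edge $u\to v$, and let $w\notin\{u,v\}$. A directed path from $w$ that uses this edge contains a segment $p\to u\to v$, which can be replaced by $p\to v$. The same argument applies to the covered edge $v\to u$ of $D'$. Hence $\mathrm{de}_D(w)=\mathrm{de}_{D'}(w)$. The two DAGs have the same essential graph, so a correct policy must intervene on $u$ or $v$. Its targets therefore cover all covered edges. ∎

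## F Proof of Theorem 3

We may fix the random choices of the policy and bound its average cost over the family.

**(i)** Take $m$ disjoint paths with $\ell=\lfloor n/m\rfloor$ vertices each, add isolated vertices to reach $n$, and label every triple a non-collider. An admissible DAG is determined by choosing one source in each path, so there are $\ell^m$ of them. The reversible edges are those at the sources, which gives $m(D)=m$.

An intervention has at most three possible reports: the source of its path is the target, lies to its left, or lies to its right. A ternary decision tree with $\ell^m$ leaves has average depth at least $m\log_3\ell$.

The remaining parts use a common observation. Let $D_0,D_1,\dots,D_k$ be admissible. Suppose that $D_i$ and $D_0$ give the same answer to every intervention outside a set $\Gamma_i$, and that each vertex lies in at most $r$ of these sets. The run on $D_i$ coincides with the run on $D_0$ until the first intervention in $\Gamma_i$. Such an intervention must occur, since the outputs differ. The first $t$ interventions of the run on $D_0$ hit at most $rt$ sets. So the average cost over $D_1,\dots,D_k$ is at least

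$$\frac1k\sum_{j=1}^k\frac jr=\frac{k+1}{2r}. \tag{6}$$

**(ii)** Let $G$ be the complete bipartite graph on $\{q_1,\dots,q_k\}$ and $\{p_1,\dots,p_k\}$. Label $(q_j,p_i,q_l)$ a collider whenever $i,j,l$ are distinct. This fixes $q_j\to p_i$ for all $j\ne i$.

Let $D_0$ direct every edge from the $q$'s to the $p$'s, and let $D_i$ reverse only $q_i\to p_i$. All these DAGs are admissible. In $D_i$, each edge $q_j\to p_j$ with $j\ne i$ has the alternative path

$$q_j\to p_i\to q_i\to p_j.$$

So $p_i\to q_i$ is the only reversible edge, and $m_{\mathcal F}(D_i)=1$. For a policy that sees only incident edge directions, apply (6) with $\Gamma_i=\{p_i,q_i\}$ and $r=1$. The average cost is at least $(k+1)/2>n/4$.

**(iii)** Take vertices $t_1,\dots,t_k$. For each unordered pair $\{i,j\}$, add a vertex $s_{ij}$ adjacent to $t_i$ and $t_j$, and label $(t_i,s_{ij},t_j)$ a non-collider. Let $D_0$ direct every edge toward the $t$'s, and let $D_i$ reverse all edges at $t_i$. All these DAGs are admissible. Put

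$$\Gamma_i=\{t_i\}\cup\{s_{ij}:j\ne i\}.$$

The exact report of $t_i$ in $D_i$ is $\Gamma_i\cup\{t_1,\dots,t_k\}$. It gives $t_i\to s_{ij}$, and the labels then force $s_{ij}\to t_j$. For $j,l\ne i$, the report contains $t_j$ and $t_l$ but not $s_{jl}$, so both edges at $s_{jl}$ point away from it. This one report therefore determines $D_i$.

Vertices outside $\Gamma_i$ have the same descendants in $D_i$ and $D_0$, and each vertex lies in at most two sets $\Gamma_i$. By (6), the average cost is at least $(k+1)/4\ge\sqrt n/4$.

**(iv)** Use the construction of (iii), and add the non-hereditary constraints $\mathcal F_{t_j}=\{\emptyset,N(t_j)\}$. The DAGs $D_0,\dots,D_k$ remain admissible, so the same lower bound holds.

In $D_i$, the edges at $t_i$ force $s_{ij}\to t_j$ for every $j\ne i$. Each such $t_j$ then has a parent, so all its neighbors are parents. Hence $\{t_i\}$ is a VIS. The empty set is not a VIS because $D_0$ is admissible, and so $m_{\mathcal F}(D_i)=1$. ∎
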